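# A CUBE ROOT LAW AND A CENTRAL LIMIT THEOREM FOR PARTICLE SYSTEMS WITH SYSTEMATIC BRANCHING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Feynman–Kac measure on the time interval $[0,1]$ is approximated by $n$ particles that branch after every step of length $\delta$. We assume that the one-step weights are conditionally independent, with means $1+O(\delta)$ and nondegenerate fluctuations of order $\sqrt\delta$, and that $n\ge\delta^{-1/3}$. We prove that systematic branching, with offspring kept in the order of their parents, has mean square error $O(n^{-1}\delta^{-1/3})$ for all bounded functionals of the path. If the initial law has no atoms, no unbiased branching mechanism has a smaller order of worst case error. Independent branching and sequential tree based branching are then worse by at least a factor of order $\delta^{-1/6}$ when $n\delta$ is large. For $\delta\sim n^{-2\alpha}$, $0<\alpha<\frac32$, we prove a central limit theorem for the unnormalized system. When the weights have mean one and a law that does not depend on the state, we also prove it for the system of constant size, with an explicit variance, and we find the exact minimax constant.

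*2020 Mathematics Subject Classification.* Primary: 65C35; Secondary: 60F05, 60G35.

*Key words and phrases.* Particle filter, Feynman–Kac formula, systematic resampling, minimax rate, central limit theorem.

## 1. Introduction

Particle filters and diffusion Monte Carlo methods replace weights by random numbers of offspring. In continuous time this is costly. A weight accumulated over a step of length $\delta$ differs from one by about $\sqrt\delta$, so even its best unbiased rounding has variance of order $\sqrt\delta$. Crisan [7] and Crisan and Xiong [9] showed that independent roundings lead to a mean square error of order $n^{-1}\delta^{-1/2}$, and [9] contains the corresponding central limit theorem. That paper leaves open the asymptotics of dependent offspring numbers, in particular for the mechanism of [8], which keeps the population constant.

We ask whether dependence between offspring numbers can change the exponent, and what the best exponent is. We answer both questions when the rough part of each weight comes from the particle's own noise. This happens with Girsanov weights, with increments of an importance function along a diffusion [14], and with the robust form of the nonlinear filter. The model is as follows.

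Let $J$ be a positive integer and put
$$\delta=1/J,\qquad \varepsilon=\delta^{1/2},\qquad \kappa=\delta^{-1/3}.$$
Let $X_0,\dots,X_J$ be a Markov chain on standard Borel spaces, where $X_j$ records the whole path up to step $j$. A *move* from $X_j=x$ produces the pair $(X_{j+1},W_{j+1})$. Here $W_{j+1}>0$ is a weight, and the law of the pair depends only on $j$ and $x$. We wish to approximate
$$\langle V,f\rangle=\mathbb E\big(f(X_J)W_1\cdots W_J\big),\qquad \pi=V/\langle V,1\rangle .$$
Throughout the paper, the weight $W$ of a move satisfies the following two conditions, uniformly in $j$ and $x$.

**(M):** $|\mathbb EW-1|\le K\delta$, and $\|W-1\|_q\le K_q\varepsilon$ for every $q<\infty$.

**(N):** For some $c_0>0$, the law of $(W-1)/\varepsilon$ dominates $c_0$ times Lebesgue measure on $[-c_0,c_0]$.

Nothing else is required of the chain. An example is an Euler scheme with Brownian increments $\Delta B$ and weights $W=\exp(a(x)\cdot\Delta B+v(x)\delta)$, where $a$, $1/|a|$ and $v$ are bounded. In any model satisfying (M), one can enforce (N) without changing $V$, by multiplying each weight by $\exp(\varepsilon N-\delta/2)$ with an independent standard normal $N$.

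Next we describe the particle system. It starts with $n$ independent copies of $X_0$. At step $j$ there is a list of $m_j$ particles $X_j^k$, which make independent moves and receive weights $W_k$. Put $w_k=W_k/\lambda$, where
$$\lambda=1\quad\text{(free version)},\qquad\qquad \lambda=\frac1n\sum_{k=1}^nW_k\quad\text{(fixed version)}.$$
Particle $k$ is then replaced by $\xi_k$ copies. A *mechanism* is any rule for drawing nonnegative integers $\xi_k$ with conditional means $w_k$, given the past and the moves. In the fixed version we also require $\sum_k\xi_k=n$. A mechanism may use all positions and the whole history. If $\eta_j$ denotes the product of the first $j$ values of $\lambda$, the approximation is
$$V^n=\frac{\eta_J}{n}\sum_{k=1}^{m_J}\delta_{X_J^k},$$
and $\pi^n$ is its normalization (an arbitrary probability measure if $m_J=0$). The worst case error of a mechanism is
$$\mathcal E=\sup_{|f|\le1}\mathbb E\langle V^n-V,f\rangle^2 .$$

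*Systematic branching* [16], [3] draws one uniform variable $U$ on $[0,1)$ at each step and sets
$$\xi_k=\lfloor S_k+U\rfloor-\lfloor S_{k-1}+U\rfloor,\qquad S_k=w_1+\dots+w_k. \tag{1.1}$$
The offspring are listed in the order of their parents, with no sorting or shuffling. Each $\xi_k$ is a minimal variance rounding, as in [9]. Only the dependence is different.

We prove that, in both versions and for $n\ge\kappa$, systematic branching satisfies
$$\mathcal E\le K\,n^{-1}\delta^{-1/3}. \tag{1.2}$$
If the law of $X_0$ has no atoms, every mechanism satisfies the reverse inequality with another constant. For $\delta\sim n^{-2\alpha}$, the optimal order is thus $n^{-(1-2\alpha/3)}$, compared with $n^{-(1-\alpha)}$ in [9].

The exponent has a simple origin. The descendants of a particle stay adjacent in the list, and (1.1) rounds their total weight only once. A family of size $z$ therefore receives variance of order $\varepsilon\sqrt z$ per step, instead of $\varepsilon z$. The balance $z^2=J\varepsilon\sqrt z$ gives $z=\kappa$. The difficulty is that one variable $U$ drives all families, so that their errors could add up coherently. Most of our work goes into showing that they do not.

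We also prove that $(n\delta^{1/3})^{1/2}\langle V^n-V,f\rangle$ is asymptotically normal for $0<\alpha<\frac32$. For the free version, (M) and (N) suffice. For the fixed version we need the following condition, under which we also compute the variance.

**(H):** The law of $W$ does not depend on $j$ or $x$, $\mathbb EW=1$, and $\operatorname{Var}(W)/\delta\to\beta^2$ as $\delta\to0$.

Condition (H) allows the weight to be a function of the move. It holds for $W=\exp(a(x)\cdot\Delta B-\beta^2\delta/2)$ with $|a(x)|\equiv\beta$.

Systematic branching is widely used, but for a given list of weighted particles its error need not tend to zero [11], [13]. Chopin, Singh, Soto and Vihola [5] compare mechanisms as $\delta\to0$ for fixed $n$ and weights $1+O(\delta)$. Flenghi and Jourdain [12] prove a central limit theorem for one step of stratified resampling. The variance bounds for systematic resampling in reward guided diffusions in [17] concern individual offspring numbers, and these cannot distinguish (1.1) from independent rounding. The setting closest to ours is that of Hairer and Weare [14]. They exhibit the growth $\delta^{-1/2}$ for independent branching, and remove it by a scheme with memory which is not a mechanism in our sense. We have not found the rate (1.2) in this literature.

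Two limitations should be noted. First, the lower bound concerns the worst bounded functional and branching to equal weights at every step. Sorting can reduce the error for a particular functional [13], [18], and so can less frequent branching. Second, the weights in [9] are driven by a common observation process, and given that process they do not satisfy (M). Our upper bound applies to the filter with uncorrelated noises after Clark's transformation (Corollary 3.5).

Section 2 contains the basic covariance estimate. Section 3 gives the upper and lower bounds and compares other mechanisms. The central limit theorem is proved in Section 4, and its variance is computed in Section 5.

The positive constants $K$ and $c$ may change from line to line. They depend only on the constants in (M) and (N) and on the exponents involved. We write $a\lesssim b$ for $a\le Kb$, and always assume that $\delta$ is sufficiently small.

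## 2. Preliminary results

Let $\mathcal F_j$ be the history of the system up to step $j$. In statements about a single step, expectations and norms are conditional on $\mathcal F_j$. Write $x_k=W_k-1$ and $u=\lambda-1$. Rosenthal's inequality gives
$$|\mathbb Eu|\lesssim\delta,\qquad \|u-\mathbb Eu\|_q\lesssim\varepsilon/\sqrt n. \tag{2.1}$$
The first lemma uses splitting and integration by parts, in the manner of Bally and Caramellino [2].

**Lemma 2.1.** *Let $I$ be a set of $r\ge1$ particles and $A_I=\sum_{i\in I}x_i$. Then $\|A_I\|_q\lesssim\varepsilon\sqrt r+\delta r$. The law of $A_I$ is the sum of a positive measure of mass at most $Ke^{-cr}$ and a measure with a smooth density $p_I\ge0$ such that*
$$\int|p_I^{(d)}/p_I|^q\,p_I\lesssim(\varepsilon\sqrt r)^{-dq},\qquad 1\le d\le8,\quad q\ge1.$$

*Proof.* The first bound is Rosenthal's inequality. Let $\vartheta$ be the probability density proportional to $\exp(-1/(c_0^2-z^2))$ on $(-c_0,c_0)$. By (N), $x_i/\varepsilon$ can be drawn from $\vartheta$ with a fixed probability $c_1>0$, and from some other law otherwise. Let $\mathcal A$ be the event that at least $\max(8,c_1r/2)$ indices use $\vartheta$. Then $P(\mathcal A^c)\lesssim e^{-cr}$. Let $p_I$ be the density of $A_I$ on $\mathcal A$.

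Divide the indices that use $\vartheta$ into eight groups $\Gamma_d$ of comparable size, and put
$$H_d=-\frac1{\varepsilon|\Gamma_d|}\sum_{i\in\Gamma_d}\frac{\vartheta'}{\vartheta}(x_i/\varepsilon).$$
The summands are independent and centered and have all moments, so $\|H_d1_{\mathcal A}\|_q\lesssim(\varepsilon\sqrt r)^{-1}$. Integration by parts in one group after another gives
$$\mathbb E(F^{(d)}(A_I);\mathcal A)=\mathbb E(F(A_I)H_1\cdots H_d;\mathcal A)$$
for test functions $F$. Thus $(-1)^dp_I^{(d)}/p_I$ is a conditional expectation of $H_1\cdots H_d$, and Jensen's inequality finishes the proof. $\square$

**Lemma 2.2.** *If $s$ is the sum of $w_k$ over a set of $Z$ particles, then*
$$|\mathbb Es-Z|\lesssim\delta Z,\qquad \|s-Z\|_q\lesssim\varepsilon\sqrt Z+\delta Z. \tag{2.2}$$
*Also $\|\eta_j\|_q\lesssim1$. Under systematic branching, the number $Z_j$ of descendants of at most $b$ consecutive initial particles satisfies*
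$$\mathbb EZ_j^q\lesssim b^q+b\kappa^{q-1},\qquad q\ge5/2. \tag{2.3}$$

*Proof.* We have $s-Z=\sum(x_k-u)/\lambda$. In the fixed version $|s-Z|\le n$, and $P(\lambda<\frac12)\lesssim(\delta/n)^q$ for every $q$. With (2.1), this gives the second bound in (2.2). The first follows from $w_k=W_k(1-u)+u^2w_k$. The bound on $\eta_j$ follows from $\mathbb E\lambda^q\le1+K\delta$.

Under (1.1), the number $Z'$ of offspring of $Z$ consecutive particles is an unbiased rounding of $s$ to a neighbouring integer. Hence
$$\mathbb E|Z'-Z|^q\lesssim\mathbb E|s-Z|+\mathbb E|s-Z|^q. \tag{2.4}$$
Taylor's formula now gives
$$|\mathbb EZ'^q-Z^q|\lesssim\varepsilon Z^{q-3/2}+\delta Z^q\lesssim\delta(\kappa^{q-1}Z+Z^q), \tag{2.5}$$
because $\varepsilon=\delta\kappa^{3/2}$. Since $\mathbb EZ_j\lesssim b$, Gronwall's lemma gives (2.3). $\square$

We come to the main estimate. For systematic branching put
$$\gamma_{kl}=\lambda^2\operatorname{Cov}(\xi_k,\xi_l\mid\text{moves}).$$
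In the fixed version $S_n=n$, so the law of the offspring numbers is equivariant under rotations of the list. In that version we regard the list as a cycle and measure distances on the cycle.

**Lemma 2.3.** *Let $k$ and $l$ be at distance $r\ge1$. Let $F_k$ and $F_l$ be functions of the moves of $k$ and of $l$ respectively. Then*
$$|\mathbb E\gamma_{kl}|\lesssim\varepsilon r^{-3/2}, \tag{2.6}$$
$$|\mathbb EF_kF_l\gamma_{kl}|\lesssim\omega(r)\|F_k\|_2\|F_l\|_2, \tag{2.7}$$
*where $\omega(r)=r^{-1}\min\big(\varepsilon\sqrt r,(\varepsilon\sqrt r)^{-1}\big)$ satisfies $\sum_r\omega(r)\lesssim1$.*

*Proof.* We treat the fixed version. For the free version, set $u=0$ and omit $I'$ and $t$ below.

We may assume that $l=k+r$ with $r\le n/2$. Let $I$ consist of the $r-1$ particles between $k$ and $l$, and let $I'$ consist of the other particles different from $k$ and $l$. (If $I$ is empty, put $p_I=0$.) Write
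$$x=x_k,\qquad y=x_l,\qquad \varsigma=\varepsilon\sqrt r,\qquad \mu=\delta+\delta/\varsigma\le2\varepsilon .$$

The covariance of the fractional parts $\{s+U\}$ and $\{U\}$ is
$$\varphi(s)=\tfrac1{12}-\tfrac12\{s\}(1-\{s\}).$$
This function is periodic and Lipschitz, and has mean zero. Let $\Delta_hF(a)=F(a+h)-F(a)$. Since $\xi_k-w_k=\{S_{k-1}+U\}-\{S_k+U\}$, the conditional covariance of $\xi_k$ and $\xi_l$ is $-\Delta_{w_k}\Delta_{w_l}\varphi(S_{l-1}-S_k)$. Put $t=\sum_ix_i$, so that $u=t/n$. By periodicity,
$$\gamma_{kl}=-\Delta_{x-u}\Delta_{y-u}\Phi(A_I,t),\qquad \Phi(a,t)=\lambda^2\varphi\Big(\frac{a-(r-1)u}{\lambda}\Big),$$
where the differences act on $a$.

In particular $|\gamma_{kl}|\lesssim\lambda|x-u|$. By the Cauchy–Schwarz inequality, the exceptional parts of the laws of $A_I$ and $A_{I'}$ in Lemma 2.1 contribute at most $K\varepsilon e^{-cr}\|F_k\|_2\|F_l\|_2$ to (2.7), and at most $K\varepsilon e^{-cr}$ to (2.6). Both are admissible.

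For the remaining part let $\mathbf p(a,t)=p_I(a)p_{I'}(t-a)$. Moving the differences onto $\mathbf p$, we find that its contribution, given the moves of $k$ and $l$, is
$$\Psi(x,y)=-\int_{[0,1]^2}\!\iint\Phi(a,t)\,(x-u)(y-u)\,\partial_a^2\mathbf p(a-h,\,t-x-y)\,da\,dt\,ds\,ds',$$
where $h=s(x-u)+s'(y-u)$. We claim that for $0\le i,i'\le2$,
$$|\partial_x^i\partial_y^{i'}\Psi|\lesssim b_i(x)\,b_{i'}(y)\,\frac{\min(\varsigma,\varsigma^{-1})}{\varsigma^2}\Big(1+\frac{|x|+|y|}\varepsilon\Big)^K, \tag{2.8}$$
with $b_0(x)=|x|+\mu$, $b_1=1$ and $b_2=1/\varsigma$.

To see this, note that a derivative in $x$ either removes the factor $x-u$ or falls on $\mathbf p$, and similarly for $y$. Each derivative of $\mathbf p$ is a sum of products $p_I^{(d)}(a)p_{I'}^{(d')}(a')$. By Lemma 2.1, the measure
$$\varsigma^{d+d'}\,|p_I^{(d)}(a)p_{I'}^{(d')}(a')|\,da\,da'$$
has bounded mass, and under it $a/(\varsigma+\varsigma^2)$ and $(a+a')/(n\mu)$ have bounded moments of every order. Thus each derivative of $\mathbf p$ costs $1/\varsigma$, and $u$ is of order $\mu$, up to the last factor in (2.8). As $\mu\lesssim\varepsilon\le\varsigma$, this gives (2.8) without the factor $\min(\varsigma,\varsigma^{-1})$. That factor is gained as follows.

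- If $\varsigma\le1$, replace $\Phi$ by $\Phi-\lambda^2\varphi(0)$, which has the same differences in $a$. It is bounded by $\lambda|a-(r-1)u|$, and after the shift by $h$ this is of order $\varsigma+r\mu+\varepsilon\lesssim\varsigma$.
- If $\varsigma>1$, integrate by parts once more in $a$, using a bounded primitive of $\varphi$.

This proves (2.8). The case $i=i'=0$ gives (2.7), since $\varepsilon^2\varsigma^{-2}=1/r$.

For (2.6), expand $\Psi$ about zero in each variable, to first order with an integral remainder. The variables $x$ and $y$ are independent, with means and second moments of order $\delta$. By (2.8) and (M), each contributes a factor of order $\mu+\delta+\delta/\varsigma\lesssim\mu$. Therefore
$$|\mathbb E\Psi|\lesssim\mu^2\varsigma^{-2}\min(\varsigma,\varsigma^{-1})\lesssim\delta^2\varsigma^{-3}=\varepsilon r^{-3/2}.\qquad\square$$

## 3. Convergence of $V^n$

In this section $n\ge\kappa$. Fix $f$ with $|f|\le1$. As in [9] and [10], we use the dual functions
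$$\psi_j(x)=\mathbb E\big(f(X_J)W_{j+1}\cdots W_J\mid X_j=x\big),$$
which are uniformly bounded by (M). Within the step from $j$ to $j+1$, write $\psi^k=\psi_j(X_j^k)$. Let $F_k$ be the value of $\psi_{j+1}$ after the move of particle $k$, and put
$$\rho_k=F_k-\psi^k,\qquad v_k=\mathbb E(\rho_k^2\mid\mathcal F_j).$$

A *block* $B$ is a set of consecutive initial particles together with their descendants. Its size at step $j$ is $Z_j^B$. Since $\mathbb E(W_kF_k\mid\mathcal F_j)=\psi^k$, the process
$$M_j^B=\eta_j\sum_{k\in B}\psi_j(X_j^k)$$
is a martingale. We write $M^B=M_0^B+R^B+L^B$, where the martingales $R^B$ and $L^B$ have increments
$$\eta_j\lambda\sum_{k\in B}\psi^k(\xi_k-w_k)\qquad\text{and}\qquad \eta_j\sum_{k\in B}\big(W_kF_k-\psi^k+\lambda\rho_k(\xi_k-w_k)\big)$$
respectively. We omit $B$ when it is the whole population. Thus $M_J=n\langle V^n,f\rangle$, $\mathbb EM_0=n\langle V,f\rangle$ and $\operatorname{Var}M_0\lesssim n$.

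**Lemma 3.1.** *Use systematic branching and let $\kappa\le b\le n$. For a block with at most $b$ initial particles,*
$$\sum_j\mathbb E\,\eta_j^2\sum_{k\in B}v_k\lesssim b,\qquad \mathbb E(L_J^B)^2\lesssim b,\qquad \|M^B_J\|_4+\|R_J^B\|_2\lesssim b. \tag{3.1}$$
*If the initial list is cut into $\lceil n/b\rceil$ such blocks, the predictable quadratic variations satisfy*
$$\mathbb E\Big|\langle R\rangle_J-\sum_B\langle R^B\rangle_J\Big|\lesssim n\kappa\sqrt{\kappa/b}. \tag{3.2}$$

*Proof.* In one step,
$$\mathbb E\lambda W_k=1+O(\delta),\qquad |\mathbb E\lambda W_k\rho_k|\lesssim\delta+\varepsilon\sqrt{v_k},\qquad \mathbb E\lambda W_k\rho_k^2\ge v_k/4-K\delta .$$
The last bound holds because $P(\lambda W_k<\frac14)\lesssim\delta$. Hence
$$\mathbb E\lambda^2\xi_kF_k^2=\mathbb E\lambda W_kF_k^2\ge(\psi^k)^2+v_k/8-K\delta .$$
Multiply by $\eta_j^2$ and sum over $k\in B$ and over $j$. The sum telescopes, and $\mathbb E\eta_j^2Z_j^B\lesssim b$ by Lemma 2.2. This gives the first bound in (3.1).

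Next, $\operatorname{Var}(W_kF_k)\lesssim v_k+\delta$. By (2.7) and the bound $\gamma_{kk}\le\lambda^2$,
$$\sum_{k,l\in B}\mathbb E\rho_k\rho_l\gamma_{kl}\lesssim\sum_{k\in B}(v_k+\delta).$$
This gives the second bound. The third follows from the second and Lemma 2.2.

Each block occupies an interval of the list at every step. By (2.6),
$$\sum_{k\in B,\ l\notin B}|\mathbb E(\gamma_{kl}\mid\mathcal F_j)|\lesssim\varepsilon\sqrt{Z_j^B}.$$
The left side of (3.2) is therefore at most $KJ(n/b)\varepsilon\sqrt b$, and $J\varepsilon=\kappa^{3/2}$. $\square$

**Theorem 3.2.** *Suppose that (M) and (N) hold and $n\ge\delta^{-1/3}$. Under systematic branching, in either version and for all $|f|\le1$,*
$$\mathbb E\langle V^n-V,f\rangle^2+\mathbb E\langle\pi^n-\pi,f\rangle^2\le Kn^{-1}\delta^{-1/3}.$$

*Proof.* Take $b=\lceil\kappa\rceil$ in Lemma 3.1. Then
$$\mathbb ER_J^2\lesssim(n/b)b^2+n\kappa\lesssim n\kappa .$$
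Taking $b=n$ gives $\mathbb EL_J^2\lesssim n$. This proves the bound for $V^n$. For $\pi^n$, use $\langle V,1\rangle\ge c$ and
$$\langle V,1\rangle\,|\langle\pi^n-\pi,f\rangle|\le|\langle V^n-V,f\rangle|+|\langle V^n-V,1\rangle|.\qquad\square$$

**Theorem 3.3.** *Suppose that (M) and (N) hold, $n\ge\delta^{-1/3}$, and the law of $X_0$ has no atoms. Then every mechanism, in either version, satisfies $\mathcal E\ge c\,n^{-1}\delta^{-1/3}$.*

*Proof.* Let $Z_j^a$ be the size of the family of the initial particle $a$, and put $y_j=\mathbb E\,\eta_j^2\sum_a(Z_j^a)^2$. Partition the paths, according to their initial points, into finitely many cells $C$ with $V(C)\le\theta$. Average the error over the functions $f$ that take independent random signs on the cells. This gives
$$\mathcal E\ge\mathbb E\sum_C\big(V^n(C)-V(C)\big)^2\ge n^{-2}y_J-2\theta\langle V,1\rangle .$$
Letting $\theta\to0$, we obtain
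$$\mathcal E\ge y_J/n^2. \tag{3.3}$$

Consider one step of a family of size $Z$. Let $Z'$ be its new size, and let $D=\sum(W_k-\lambda)$, summed over the family. If $Z\le n/2$, then $\operatorname{Var}D\ge c\delta Z$ by (N), and the fourth central moment of $D$ is at most $K\delta^2Z^2$. Thus $\|D\|_4\lesssim\|D\|_2$, and so $\|D\|_1\ge c\|D\|_2$. Since $Z'-Z$ is an integer with conditional mean $D/\lambda$,
$$\mathbb E\lambda^2(Z'-Z)^2\ge\mathbb E\lambda|D|\ge(c-K\varepsilon)\|D\|_2\ge c\varepsilon\sqrt Z. \tag{3.4}$$
For every $Z$ we also have $\mathbb E\lambda^2\ge1-K\delta$ and $|\mathbb E\lambda D|\lesssim\delta Z$. With $z=\kappa/2\le n/2$, it follows that
$$\mathbb E\lambda^2Z'^2\ge(1-K\delta)Z^2+c\varepsilon z^{-1/2}(Z-Z^2/z).$$
Sum over the families, and use $\varepsilon=\delta\kappa^{3/2}$ and $\mathbb E\eta_j^2m_j\ge cn$. We get
$$y_{j+1}\ge(1-K\delta)y_j+c\delta\kappa n .$$
Hence $y_J\ge c\kappa n$, and (3.3) applies. $\square$

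Minimal variance of the individual offspring numbers is not enough to attain this bound. Consider the *sequential* form of the tree based mechanism, described in [1, Chapter 9]; see also [8]. Given the moves, its partial sums $\xi_1+\dots+\xi_k$ form a Markov chain in $k$, and each pair of consecutive partial sums has the same law as under (1.1).

**Proposition 3.4.** *Under the assumptions of Theorem 3.3, there is a constant $K_0$ such that for $n\ge K_0/\delta$ each of the following has $\mathcal E\ge c\,n^{-1}\delta^{-1/2}$:*

*(a) the free version with independent minimal variance roundings;*

*(b) the fixed version with (1.1) applied after a uniform random permutation at each step;*

*(c) the fixed version with the sequential mechanism, offspring being listed in the order of their parents.*

*Proof.* Let $z=c_1/\varepsilon$ with $c_1$ small. Consider the families of size $Z\le z$ that avoid the first and last eighths of the list. In case (a), take all families of size at most $z$. It suffices to prove for these that
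$$\mathbb E\lambda^2\operatorname{Var}(Z'\mid\text{moves})\ge c\varepsilon Z. \tag{3.5}$$
Indeed, they contain at least $m_j/2-\sum_a(Z_j^a)^2/z$ particles. So (3.5) gives $y_{j+1}\ge(1-K\delta)y_j+c\varepsilon n$, and (3.3) applies.

Here $\|u\|_q\lesssim\delta$, so (N) gives $\mathbb E\lambda^2\{w_k\}(1-\{w_k\})\ge c\varepsilon$. This proves (3.5) in case (a). In case (b) the covariances add at most $K\varepsilon Z^2/n$ in absolute value, by (2.6), and (3.5) follows again.

In case (c), the Paley–Zygmund and Markov inequalities show that, with probability at least $c$, the weights of the family satisfy
$$c_2\varepsilon Z\le\sum|x_k|\le\tfrac1{200}.$$
Condition on such weights. Put $\theta_k=\{S_k\}$, and let $\theta$ be its value just before the family. Let $I$ and $I'$ be the particles to the left and to the right of the family. One integration by parts at fixed $t$, as in Lemma 2.3, gives $|\mathbb E\varphi(\theta)|\lesssim K_0^{-1/2}$. For large $K_0$, therefore, $\mathbb E\theta(1-\theta)\ge\frac17$, and $\theta\in[\frac1{20},\frac{19}{20}]$ with probability at least $\frac13$. Also $|u|\le c_2\varepsilon/2$ with probability close to one. When both events occur,
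$$c\varepsilon Z\le\sum|w_k-1|\le\tfrac1{40},$$
and $\theta_k-\theta_{k-1}=w_k-1$ throughout the family.

Each partial sum of offspring numbers takes two values. The correlation of two consecutive ones is $\exp(-\frac12|\ell(\theta_k)-\ell(\theta_{k-1})|)$, where $\ell(\theta)=\log\frac\theta{1-\theta}$. Correlations multiply along a two-valued Markov chain, and $\ell'\ge4$. Hence the partial sums at the two ends of the family have correlation $\varrho\le\exp(-2\sum|w_k-1|)$. Their difference $Z'$ has conditional variance at least $(1-\varrho^2)\theta(1-\theta)\ge c\varepsilon Z$. $\square$

We now apply Theorem 3.2 to filtering. Let the signal $(\mathsf X_t)$ be a diffusion with bounded Lipschitz coefficients. It is observed through $dY=h(\mathsf X)dt+dB$, where $B$ is an independent Brownian motion and $h\in C_b^2(\mathbb R^d,\mathbb R^m)$. For a continuous path $Y$ with $Y_0=0$, put $h_j=h(\mathsf X_{j\delta})$. The time discretized filter $\pi^\delta$ is the law of the signal reweighted by
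$$\exp\sum_{j<J}\Big(h_j\cdot(Y_{(j+1)\delta}-Y_{j\delta})-\tfrac12|h_j|^2\delta\Big).$$

**Corollary 3.5.** *Run systematic branching with the weights*
$$W_{j+1}=\exp\Big(-Y_{(j+1)\delta}\cdot(h_{j+1}-h_j)-\tfrac12|h_j|^2\delta+\varepsilon N-\tfrac12\delta\Big),$$
*where $N$ is a new standard normal variable for each move. Let $\hat\pi^n$ be the normalized empirical measure with terminal weights $\exp(Y_1\cdot h_J)$. Then, for $n\ge\delta^{-1/3}$ and $|f|\le1$,*
$$\mathbb E\langle\hat\pi^n-\pi^\delta,f\rangle^2\le Kn^{-1}\delta^{-1/3}.$$
*Here $K$ and the required smallness of $\delta$ depend on $Y$ only through $\sup_t|Y_t|$.*

*Proof.* By Itô's formula, $\log W$ has mean $O(\delta)$ and $\mathbb E\exp(|\log W|/\varepsilon)\lesssim1$. This gives (M), and the term $\varepsilon N$ gives (N). Summation by parts, which is Clark's transformation [6], shows that
$$\langle\pi^\delta,f\rangle=\langle V,fe^{Y_1\cdot h_J}\rangle/\langle V,e^{Y_1\cdot h_J}\rangle .$$
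Apply Theorem 3.2 to the numerator and the denominator. $\square$

## 4. A central limit theorem

From now on $J=\lceil n^{2\alpha}\rceil$ with $0<\alpha<\frac32$, so that both $\kappa$ and $n/\kappa$ grow like positive powers of $n$. The model and the function $f$, $|f|\le1$, may depend on $n$, provided that the constants in (M) and (N) do not. In this section we use systematic branching, *either in the free version, or in the fixed version under (H)*.

We call a quantity *negligible* if it is $O(n^{-q})$ for every $q$, and an event negligible if its probability is. The variables below have polynomially bounded moments, so negligible events make negligible contributions. Under (H), $\eta$ is a martingale, and Burkholder's inequality gives $\|\max_j|\eta_j-1|\|_q\lesssim n^{-1/2}$. Thus in both cases
$$\max_j|\eta_j-1|\le n^{-1/4}\quad\text{outside a negligible event.} \tag{4.1}$$

We first show that no single branching step is dominant.

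**Lemma 4.1.** *For every $a>0$,*
$$\mathbb E\Big(\Big|\lambda\sum_k\psi^k(\xi_k-w_k)\Big|^8\,\Big|\,\mathcal F_j\Big)\lesssim n^am_j^4 .$$

*Proof.* First let $\lambda$ be a constant with $|\lambda-1|\lesssim\varepsilon$. Consider $m$ consecutive particles, labelled $1,\dots,m$. Put $\theta_k=\{S_k+U\}$ and $y_k=\psi^k(\xi_k-w_k)$. Let $\mathcal G_k$ be generated by $\theta_0$ and the first $k$ moves.

The function $h(\theta)=\mathbb E(y_k\mid\theta_{k-1}=\theta)$ is bounded and periodic, with $\int_0^1h=0$ and $\int_0^1|h|\lesssim\varepsilon$. Its successive periodic primitives of mean zero are therefore $O(\varepsilon)$. Apply Lemma 2.1 to $I=\{k-r+1,\dots,k-1\}$. It gives
$$\mathbb E(y_k\mid\mathcal G_{k-r})=\tilde h(\theta_{k-r})+O(e^{-cr}),\qquad \tilde h(\theta)=\int h\Big(\theta+\frac{r-1+z}\lambda\Big)p_I(z)\,dz .$$
Integration by parts yields $|\tilde h|\lesssim r^{-1/2}$ and $|\tilde h'|\lesssim\varepsilon\min(\varsigma^{-2},\varsigma^{-3})$, where $\varsigma=\varepsilon\sqrt r$. Consequently, for $1\le r<k$,
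$$\big\|\mathbb E(y_k\mid\mathcal G_{k-r})-\mathbb E(y_k\mid\mathcal G_{k-r-1})\big\|_8\lesssim r^{-1}\min(1,\varsigma^{-1}).$$
For $r=0$ the left side is bounded. For each $r$ these variables are martingale differences in $k$. Apply Burkholder's inequality, sum over $r$, and add $\sum_k|\mathbb E(y_k\mid\mathcal G_0)|\lesssim\sqrt m$. We obtain
$$\Big\|\sum_ky_k\Big\|_8\lesssim\sqrt m\,\log(1/\delta). \tag{4.2}$$
This settles the free version.

In the fixed version, treat the two halves of the list separately. Condition on the moves in one half and on its initial phase $\theta_0$, which is uniform and independent of all moves. By Lemma 2.1 applied to the other half, $\lambda$ then has a density bounded by $K\sqrt n/\varepsilon$, apart from a negligible part. Also, for $a<1$, we have $|\lambda-\mathbb E\lambda|\le n^{a/2}\varepsilon/\sqrt n$ outside a negligible event. Integrating the eighth power of (4.2) over this interval costs a factor $Kn^{a/2}$. $\square$

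Next we show that distant blocks are almost independent over the whole time interval, although they use the same uniform variables. The *history* of a block consists of its initial positions, its moves and its offspring numbers. Fix
$$b=\lceil\kappa\log n\rceil .$$

**Lemma 4.2.** *Let $a>0$ be sufficiently small. Let $B$ and $B'$ be blocks of at most $b$ initial particles, separated by at least $n^{1-a}$ initial particles (along both arcs, in the fixed version). If $G$ and $G'$ are functions of their respective histories, bounded by one, then*
$$|\operatorname{Cov}(G,G')|\lesssim n^{-a/3}.$$

*Proof.* The offspring numbers of $B$ are determined by its own weights, by $\lambda$, and by the phase $\theta=\{S_k+U\}$ at its left end. The phase is uniform and independent of all moves. Given the weights in $B$, the law of $\lambda$ does not depend on the positions outside $B$. (This is where (H) is needed in the fixed version.) Hence $G_j=\mathbb E(G\mid\mathcal F_j)$ is a function of the history of $B$ alone, and the same holds for $G'_j$. Since $G_0$ and $G_0'$ are independent,
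$$\operatorname{Cov}(G,G')=\sum_j\mathbb E(G_{j+1}-G_j)(G'_{j+1}-G'_j). \tag{4.3}$$

Call step $j$ *regular* if both blocks have at most $\kappa n^a$ particles and each separating arc has at least $n^{1-2a}$. Let $Z_j$ be the size of a block or of an arc. By (2.2), $(1+K\delta)^{-j}Z_j$ is a supermartingale. So a block ever exceeds $\kappa n^a$ with probability at most $Kn^{-a}\log n$. Likewise $(1-K\delta)^{-j}Z_j$ is a submartingale. For an arc of initial size $\ell\ge n^{1-a}$, (2.2)–(2.4) bound the variance of its martingale part by
$$KJ(\varepsilon\sqrt\ell+\delta\ell+\delta^2\ell^2)\lesssim\ell^2(\kappa/\ell+\delta).$$
By Doob's inequality, the event $\mathcal I$ that some step is irregular satisfies $P(\mathcal I)\lesssim n^{-a}\log n$.

Fix a regular step and condition on $\mathcal F_j$. The inequalities for this step hold up to negligible terms. Write $g=G_{j+1}-G_j=g_0+h$, where $g_0$ is the value that $g$ would take if every particle of $B$ had exactly one offspring. Thus $g_0$ is a bounded function of the moves in $B$. The remainder $h$ vanishes outside the event $C$ that some $\xi_k$ in $B$ differs from one. Define $g'$, $g_0'$, $h'$ and $C'$ in the same way.

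Given all the moves, the probability of $C$ is at most twice the largest absolute partial sum of the $w_k-1$ in $B$. By (2.2), outside a negligible event it is at most
$$\varpi=n^a\varepsilon\sqrt\kappa=n^a/\kappa,$$
and the same is true for $C'$. Thus $\mathbb E(g_0^2;C)\le\varpi\,\mathbb Eg_0^2$, and so $\|g_0\|_2+\|h\|_2\lesssim\|g\|_2$. Moreover,
$$|\mathbb Eg_0|=|\mathbb Eh|\le\sqrt\varpi\,\|h\|_2,\qquad \mathbb Eg_0g_0'=\mathbb Eg_0\,\mathbb Eg_0',\qquad |\mathbb Eg_0h'|\le\sqrt\varpi\,\|g_0\|_2\|h'\|_2,$$
and similarly with the blocks exchanged.

It remains to bound $\mathbb Ehh'$. Condition on $\lambda$ and on the moves in both blocks. Then $h$ and $h'$ are functions of the phases $\theta$ and $\theta'$, supported on sets of length at most $\varpi$. Modulo one, $\theta'-\theta$ is a constant plus $A_I/\lambda$, where $I$ is the arc between the blocks. We claim that its density is at most $K(1+n^a/\varsigma)$, where $\varsigma=\varepsilon n^{1/2-a}$.

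Indeed, the periodization of a probability density is bounded by one plus the total variation of that density. In the free version the claim now follows from Lemma 2.1. In the fixed version, the conditional density of $A_I$ is proportional to $p_I(z)p_{I'}(t-z)$, where $I'$ is the other arc and $t=A_I+A_{I'}$. Its total variation is at most the conditional mean of $|p_I'/p_I|+|p_{I'}'/p_{I'}|$. By Lemma 2.1 and Markov's inequality, this exceeds $n^a/\varsigma$ only on a negligible event.

The Cauchy–Schwarz inequality now gives
$$|\mathbb Ehh'|\lesssim\varpi(1+n^a/\varsigma)\|h\|_2\|h'\|_2=\big(\varpi+n^{3a}\sqrt{\kappa/n}\big)\|h\|_2\|h'\|_2 .$$
For small $a$ we conclude that $|\mathbb Egg'|\lesssim n^{-a}\|g\|_2\|g'\|_2$ at regular steps. At the other steps, $|\mathbb Egg'|\le\|g\|_2\|g'\|_2$. Up to a negligible term, (4.3) is therefore bounded by
$$K\,\mathbb E\Big((n^{-a}+1_{\mathcal I})\langle G\rangle_J^{1/2}\langle G'\rangle_J^{1/2}\Big).$$
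The quadratic variations of these bounded martingales are bounded in $L^2$, and the result follows. $\square$

Define
$$\zeta^n=(n\delta^{1/3})^{1/2}\langle V^n-V,f\rangle,\qquad \sigma_n^2=\mathbb E(\zeta^n)^2 .$$
The sequence $\sigma_n$ is bounded by Theorem 3.2. Cut the initial list into $\lceil n/b\rceil$ blocks of at most $b$ particles.

**Theorem 4.3.** *Assume (M) and (N), let $J=\lceil n^{2\alpha}\rceil$ with $0<\alpha<\frac32$, and use systematic branching. In the free version, and also in the fixed version under (H),*
$$\mathbb Ee^{it\zeta^n}-e^{-t^2\sigma_n^2/2}\to0,\qquad t\in\mathbb R .$$
*In the free version, moreover, $\hat\sigma_n^2-\sigma_n^2\to0$ in probability, where*
$$\hat\sigma_n^2=\frac1{n\kappa}\sum_B\Big(\sum_{k\in B}f(X_J^k)-Z_0^B\langle V^n,f\rangle\Big)^2 .$$

*Proof.* By (3.1), $\zeta^n-R_J/\sqrt{n\kappa}\to0$ in $L^2$. By Lemma 4.1 with small $a$,
$$(n\kappa)^{-4}\sum_j\mathbb E|R_{j+1}-R_j|^8\lesssim n^aJ\kappa^{-4}=n^a/\kappa\to0,$$
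so the Lindeberg condition holds. A martingale array that satisfies this condition, and whose predictable quadratic variation tends in probability to a constant $\sigma^2$, converges in law to $N(0,\sigma^2)$ [15, Corollary 3.1]. Passing to subsequences, it suffices to show that
$$\mathbb E\big|\langle R\rangle_J-\mathbb E\langle R\rangle_J\big|=o(n\kappa). \tag{4.4}$$

By (3.2) and (4.1), we may replace $\langle R\rangle_J$ in (4.4) by $b\kappa\sum_BQ^B$, where
$$Q^B=\frac1{b\kappa}\sum_j\sum_{k,l\in B}\psi^k\psi^l\,\mathbb E(\gamma_{kl}\mid\mathcal F_j)\ge0 .$$
As in the proof of Lemma 4.2, $Q^B$ is a function of the history of $B$. Outside a negligible event, $b\kappa Q^B\le4\langle M^B\rangle_J+4\langle L^B\rangle_J$. By (3.1) and Burkholder's inequality, $\mathbb E\langle M^B\rangle_J^2\lesssim b^4$ and $\mathbb E\langle L^B\rangle_J\lesssim b$. Take $a$ from Lemma 4.2 and put $T=n^{a/12}$. Then
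$$\mathbb E(Q^B-T)_+\lesssim(\log n)^2/T+1/\kappa\to0 .$$
Lemma 4.2 applies to all but a proportion $O(n^{-a})$ of the pairs of blocks. The average of the variables $Q^B\wedge T$ thus has variance at most $KT^2n^{-a/3}\to0$. This proves (4.4).

For the last assertion, apply the same truncation and Lemma 4.2 to $(M_J^B-\mathbb EM_J^B)^2/(b\kappa)$. Lemma 3.1 gives
$$\sum_B\operatorname{Var}M_J^B=n\kappa(\sigma_n^2+o(1)).$$
This proves the assertion with $\langle V,f\rangle$ in place of $\langle V^n,f\rangle$ in $\hat\sigma_n^2$. The replacement changes $\hat\sigma_n$ by at most $\sqrt{b/n}\,|\zeta^n|$, which tends to zero in probability. $\square$

**Remark 4.4.** Since $\langle V^n,1\rangle/\langle V,1\rangle\to1$ in probability, the normal approximation carries over to $(n\delta^{1/3})^{1/2}\langle\pi^n-\pi,f\rangle$. The variance is then the value of $\sigma_n^2$ for the function $(f-\langle\pi,f\rangle)/\langle V,1\rangle$.

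## 5. The limiting variance

In this section we consider the fixed version under (H), with $J$ as in Section 4. Then $V=\pi$, and $\psi_j(X_j)$ is a martingale under $\pi$. Put
$$\nu_0=\operatorname{Var}_\pi\psi_0(X_0),\qquad \nu_j=\mathbb E_\pi\big(\psi_j(X_j)-\psi_{j-1}(X_{j-1})\big)^2,$$
so that $\sum_j\nu_j=\operatorname{Var}_\pi f$. Define
$$C_\beta=\Big(\frac{81\beta^2}{32\pi}\Big)^{1/3}\frac{\Gamma(7/3)}{\Gamma(5/3)}\approx1.227\,\beta^{2/3}.$$
Let $Z_i$ be the number of descendants of one particle after $i$ steps of systematic branching. The $w_k$ are exchangeable and independent of the past. Hence $Z$ is a Markov chain and a martingale.

**Lemma 5.1.** *Uniformly in $1\le i\le J$,*
$$P(Z_i>0)\lesssim(\varepsilon i)^{-2/3},\qquad \kappa^{-1}\mathbb EZ_i^2=C_\beta(i\delta)^{2/3}+o(1).$$

*Proof.* For $1\le m\le\kappa$ let $g(z)=\sum_{l=1}^ml^{-1/2}\min(z,l)$. This function is concave and linear between integers, and its slope drops by $l^{-1/2}$ at each $l\le m$. The estimate in (3.4) gives $\mathbb E|s-Z|\ge c\varepsilon\sqrt Z$ for $Z\le m$, while $\mathbb Es=Z$. Therefore
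$$\mathbb Eg(Z_{i+1})\le\mathbb Eg(Z_i)-c\varepsilon P(1\le Z_i\le m).$$
We have $g(1)\le2\sqrt m$ and $g(m)\ge cm^{3/2}$. Hence $\sum_iP(1\le Z_i\le m)\lesssim\sqrt m/\varepsilon$ and $P(Z_i>m)\lesssim1/m$. As $P(Z_i>0)$ decreases in $i$, it is at most $K(\sqrt m/(\varepsilon i)+1/m)$. The first assertion is trivial if $\varepsilon i<1$. Otherwise take $m=\lfloor(\varepsilon i)^{2/3}\rfloor$.

Suppose now that the current size $z$ lies in $[\sqrt\kappa,\kappa\log n]$. By Lyapunov's central limit theorem, (2.1) and (2.2),
$$\mathbb E(Z'-z)^2=\mathbb E|s-z|+O(\delta z)=\beta\sqrt{2/\pi}\;\varepsilon\sqrt z\,(1+o(1)).$$
By Taylor's formula and (2.4), for $q\ge5/2$,
$$\mathbb EZ'^q-z^q=\tfrac12q(q-1)\beta\sqrt{2/\pi}\;\varepsilon z^{q-3/2}(1+o(1)).$$
Sizes outside this range contribute $o(\kappa^{q-1})$ to $\mathbb EZ_i^q$. This follows from (2.5), using the first assertion for small sizes, and (2.3) with exponent $q+1$ for large ones.

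Put $\theta=\frac98\beta\sqrt{2/\pi}$ and $\mu_d(t)=\kappa^{-3d/2}\,\mathbb EZ_{\lfloor tJ\rfloor}^{1+3d/2}$. We have shown that
$$\mu_0=1,\qquad \mu_d(t)=\theta\,d\big(d+\tfrac23\big)\int_0^t\mu_{d-1}(t')\,dt'+o(1).$$
By induction, $\mu_d(t)\to(\theta t)^d\,\Gamma(d+\frac53)/\Gamma(\frac53)$. Thus, under the size biased law, $(Z_{\lfloor tJ\rfloor}/\kappa)^{3/2}$ converges with all its moments to a gamma variable of shape $\frac53$ and scale $\theta t$. The moment of order $\frac23$ of this variable is $C_\beta t^{2/3}$. The convergence is uniform in $t$, because $\mathbb EZ_i^2$ is increasing and the limit is continuous. $\square$

**Theorem 5.2.** *Assume (M), (N) and (H), and let $J=\lceil n^{2\alpha}\rceil$ with $0<\alpha<\frac32$. For systematic branching in the fixed version, uniformly over $|f|\le1$,*
$$\sigma_n^2=C_\beta\sum_{j=0}^J(1-j\delta)^{2/3}\,\nu_j+o(1). \tag{5.1}$$

*Proof.* Adding a constant to $f$ does not change $R$, so we may assume $\langle\pi,f\rangle=0$.

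We compare the model with a *decoupled* one. In it the chain moves with the transition kernels of $\pi$, and the weights have the same law as before but are independent of the chain. The two models have the same $\psi_j$ and $\nu_j$.

In the decoupled model, condition on all weights and uniform variables. Write each $f(X_J^k)$ as the sum of the increments of $\psi$ along its ancestral line. Distinct increments are orthogonal, and each is counted once for every descendant at step $J$. With (4.1), this gives
$$\kappa\sigma_n^2=(1+o(1))\Big(\nu_0\mathbb EZ_J^2+\sum_{j\ge1}\nu_j\mathbb EZ_{J-j+1}^2\Big)+o(1).$$
Thus (5.1) holds in the decoupled model by Lemma 5.1. It remains to show that $\mathbb ER_J^2$ is the same in both models up to $o(n\kappa)$.

For $r\le n/2$ put
$$g_j(r)=\mathbb E\,\frac1n\sum_k\big(\psi_j(X_j^k)-\psi_j(X_j^{k+r})\big)^2,$$
and let $g_j^0(r)$ be the same quantity in the decoupled model. The numbers $\mathbb E(\gamma_{kl}\mid\mathcal F_j)$ are deterministic, depend only on the distance, and agree in the two models. Their row sums vanish, since the population is constant. By (2.6) and (4.1), it suffices to prove
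$$\varepsilon\sum_{r\ge1}r^{-3/2}\sum_j|g_j(r)-g_j^0(r)|=o(\kappa). \tag{5.2}$$

The expected proportion of pairs $(k,k+r)$ with different ancestors $i$ steps earlier is at most $rP(Z_i>0)$. By the unbiasedness of the particle system and (4.1), the other pairs contribute at most $K\sum_{j-i<j'\le j}\nu_{j'}$ to $g_j(r)$, up to a negligible term. Summing over $j$, with the trivial bound for $j<i$, gives $\delta\sum_jg_j(r)\lesssim r(\varepsilon i)^{-2/3}+i\delta$. For $r\le\kappa$ choose $i=\lceil J(r/\kappa)^{3/5}\rceil$. In both models we obtain
$$\delta\sum_jg_j(r)\lesssim\min\big(1,(r/\kappa)^{3/5}\big). \tag{5.3}$$
We will also show that
$$\sup_{j,r}|g_j(r)-g_j^0(r)|\to0. \tag{5.4}$$
These two estimates imply (5.2). Indeed, split the sum at $r=\tau\kappa$. Since $\varepsilon J=\kappa^{3/2}$, the two parts are $O(\tau^{1/10}\kappa)$ and $\tau^{-1/2}o(\kappa)$, and $\tau>0$ is arbitrary.

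To prove (5.4), we derive a recursion for $g_j$. The offspring of $k$ correspond to the points of $\mathbb Z-U$ in $(S_{k-1},S_k]$. Averaging over $U$ gives, for $r\ge1$,
$$g_{j+1}(r)=\frac1n\sum_k\mathbb E\,\frac1\lambda\int_0^{W_k}\big(F_k-F_{k+i(y)}\big)^2dy,$$
where
$$i(y)=\min\{i\ge0:\ y+W_{k+1}+\dots+W_{k+i}\ge r\lambda\}.$$
Insert $F=\psi+\rho$ and expand the square. We omit negligible terms, and note that all $|x_k|\le\delta^{1/4}$ outside a negligible event.

The term $(\psi^k-\psi^{k+i})^2$ gives $\sum_{r'}\Pi(r,r')g_j(r')$, where $\Pi$ is a stochastic matrix that depends only on $n$ and the law of $W$. The term $\rho_k^21_{i\ne0}$ gives
$$\frac1n\sum_k\mathbb E\rho_k^2\min(w_k,r)=\nu_{j+1}(1+o(1)).$$
Counting pairs from their right member shows that $\rho_{k+i}^21_{i\ne0}$ gives the same. By this symmetry, the remaining terms reduce to those of the form $\rho_k\Gamma_i$, with
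$$\Gamma_i=\psi^k-\psi^{k+i}\qquad\text{or}\qquad\Gamma_i=\rho_{k+i}1_{i\ne0}.$$

Fix $k$ and condition on $\mathcal F_j$. Write $\lambda=\lambda_0+x_k/n$. Define $i_0(y)$ as $i(y)$ with $\lambda_0$ in place of $\lambda$, stopped at $n-1$. Then $\lambda_0$ and the function $\Lambda(y)=\Gamma_{i_0(y)}$ are independent of the move of $k$, and $i(y)=i_0(y-rx_k/n)$. Replacing the factor $1/\lambda$ by $1/\lambda_0$ costs $O(\varepsilon\sqrt{v_k}/n)$. Furthermore,
$$\Big|\int_0^{W_k}\Lambda(y-rx_k/n)\,dy-W_k\int_0^1\Lambda(y)\,dy\Big|\lesssim|x_k|\operatorname*{osc}_{[-1,2]}\Lambda .$$
Since $\mathbb EW_k\rho_k=0$, the term under study is bounded by
$$K\varepsilon\sqrt{v_k}\,\Big(\mathbb E\operatorname*{osc}_{[-1,2]}\Lambda+\frac1n\Big). \tag{5.5}$$

Every $i$ between $i_0(2)$ and $i_0(-1)$ satisfies $|W_{k+1}+\dots+W_{k+i}-r\lambda_0|\le4$. Let $D_i$ be the event that this inequality holds with $4$ replaced by $6$ and with $W_{k+i}$ replaced by $1$ throughout. Then $D_i$ occurs for each such $i$, and it is independent of the move of $k+i$. Its probability $c_i$ depends neither on $k$ nor on the positions. Also $\sum_ic_i\lesssim1$, because the weights exceed $\frac12$. Hence
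$$\mathbb E\operatorname*{osc}_{[-1,2]}\Lambda\lesssim\sum_ic_i\big(|\psi^{k+i}-\psi^{k+i+1}|+\sqrt{v_{k+i}}\big).$$

Put $\bar v_j=\mathbb E\,n^{-1}\sum_kv_k$. Average (5.5) over $k$ and use the Cauchy–Schwarz inequality. We arrive at
$$g_{j+1}(r)=\sum_{r'}\Pi(r,r')g_j(r')+2\nu_{j+1}+e_j(r),$$
$$|e_j(r)|\lesssim o(1)\nu_{j+1}+\varepsilon\sqrt{\bar v_j}\,\Big(\sqrt{g_j(1)}+\sqrt{\bar v_j}+\frac1n\Big).$$
By (3.1) and (4.1), $\sum_j\bar v_j\lesssim1$. So, by (5.3),
$$\sum_j\sup_r|e_j(r)|\lesssim o(1)+\Big(\delta\sum_jg_j(1)\Big)^{1/2}\to0 .$$
The same recursion holds for $g^0$, with the same matrix $\Pi$ and the same initial values. Both functions vanish at $r=0$. Since $\Pi$ is stochastic, (5.4) follows. $\square$

For example, take a Brownian motion $B$ started at zero, the weights $W=\exp(\Delta B-\delta/2)$, and $f=\phi(B_1)$ with $\phi$ bounded. Up to a sign and a deterministic factor, this is the test case of [14]. Put $\psi(t,x)=\mathbb E\phi(x+1-t+B_{1-t})$. Theorems 4.3 and 5.2 give
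$$n^{\frac12-\frac\alpha3}\langle\pi^n-\pi,f\rangle\Longrightarrow N\Big(0,\ C_1\int_0^1(1-t)^{2/3}\,\mathbb E|\partial_x\psi(t,B_t+t)|^2\,dt\Big).$$

Finally, under (H) not even the constant can be improved by another mechanism.

**Corollary 5.3.** *Under the assumptions of Theorem 5.2, suppose that the law of $X_0$ has no atoms. Then*
$$n\delta^{1/3}\inf\mathcal E\to C_\beta,$$
*where the infimum is over all mechanisms in the fixed version. Systematic branching attains this limit.*

*Proof.* Since $\sum_j\nu_j\le1$, Theorem 5.2 gives $\limsup n\delta^{1/3}\mathcal E\le C_\beta$ for systematic branching.

For a convex function $g$ on $\{0,\dots,n\}$, extended by linear interpolation, put
$$Tg(z)=\mathbb Eg(w_1+\dots+w_z).$$
Let $s=w_1+\dots+w_z$. By exchangeability, the second difference $Tg(z+2)-2Tg(z+1)+Tg(z)$ equals
$$\mathbb E\big(g(s+w_{z+1}+w_{z+2})-g(s+w_{z+1})-g(s+w_{z+2})+g(s)\big)\ge0 .$$
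Thus $Tg$ is convex. For any mechanism, Jensen's inequality gives $\mathbb E(g(Z^a_{j+1})\mid\mathcal F_j)\ge Tg(Z^a_j)$, with equality for systematic branching. Iterating from $g(z)=z^2$, we get $\mathbb E(Z_J^a)^2\ge\mathbb EZ_J^2$. The law of $\eta$ does not depend on the mechanism, so (4.1) still holds. Now (3.3) and Lemma 5.1 give $\mathcal E\ge(C_\beta-o(1))\kappa/n$, uniformly over mechanisms. $\square$

## References

1. Bain, A. and Crisan, D.: *Fundamentals of Stochastic Filtering.* Springer, New York, 2009.
2. Bally, V. and Caramellino, L.: Asymptotic development for the CLT in total variation distance. *Bernoulli* **22** (2016) 2442–2485.
3. Carpenter, J., Clifford, P. and Fearnhead, P.: Improved particle filter for nonlinear problems. *IEE Proc. Radar Sonar Navig.* **146** (1999) 2–7.
4. Chan, H. P. and Lai, T. L.: A general theory of particle filters in hidden Markov models and some applications. *Ann. Statist.* **41** (2013) 2877–2904. (The estimator in Theorem 4.3 adapts their grouping of particles by ancestor to blocks of ancestors.)
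5. Chopin, N., Singh, S. S., Soto, T. and Vihola, M.: On resampling schemes for particle filters with weakly informative observations. *Ann. Statist.* **50** (2022) 3197–3222.
6. Clark, J. M. C.: The design of robust approximations to the stochastic differential equations of nonlinear filtering. In: *Communication Systems and Random Process Theory*, Sijthoff & Noordhoff (1978) 721–734.
7. Crisan, D.: Exact rates of convergence for a branching particle approximation to the solution of the Zakai equation. *Ann. Probab.* **31** (2003) 693–718.
8. Crisan, D.: Particle approximations for a class of stochastic partial differential equations. *Appl. Math. Optim.* **54** (2006) 293–314.
9. Crisan, D. and Xiong, J.: A central limit type theorem for a class of particle filters. *Selected Essays: Communications on Stochastic Analysis* **22**, no. 2 (2018) 103–122.
10. Del Moral, P.: *Feynman–Kac Formulae.* Springer, New York, 2004.
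11. Douc, R., Cappé, O. and Moulines, E.: Comparison of resampling schemes for particle filtering. arXiv:cs/0507025 (2005).
12. Flenghi, R. and Jourdain, B.: Central limit theorem for the stratified resampling mechanism. arXiv:2308.02186 (2023).
13. Gerber, M., Chopin, N. and Whiteley, N.: Negative association, ordering and convergence of resampling methods. *Ann. Statist.* **47** (2019) 2236–2260.
14. Hairer, M. and Weare, J.: Improved diffusion Monte Carlo. *Comm. Pure Appl. Math.* **67** (2014) 1995–2021.
15. Hall, P. and Heyde, C. C.: *Martingale Limit Theory and Its Application.* Academic Press, New York, 1980.
16. Madow, W. G.: On the theory of systematic sampling, II. *Ann. Math. Statist.* **20** (1949) 333–354.
17. Shekhar, S., Mukherjee, S., Zhang, J. Y. and Zhang, T.: VASR: Variance-aware systematic resampling for reward-guided diffusion. arXiv:2604.06779 (2026).
18. Webber, R. J.: Unifying sequential Monte Carlo with resampling matrices. arXiv:1903.12583 (2019).
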